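\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\wone}{\ensuremath{\mathrm{W[1]}}}
\newcommand{\fpt}{\ensuremath{\mathrm{FPT}}}
\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\p}{\ensuremath{\mathrm{P}}}
\newcommand{\csb}{\textsc{Constructive Shift Bribery}}
\newcommand{\dsb}{\textsc{Destructive Shift Bribery}}
\newcommand{\clique}{\textsc{Clique}}
\newcommand{\pack}{\textsc{Restricted Packing}}

\title{Constructive Shift Bribery with Unary Weights Is W[1]-Hard for Every
Monotone Condorcet Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

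\begin{document}
\maketitle
\sloppy

\begin{abstract}
In shift bribery, voters are paid to move one candidate forward so that this
candidate wins (the constructive variant), or backward so that this candidate
does not win (the destructive variant). We consider both variants in the
unique-winner model, with voter weights encoded in unary. Our main theorem says
that the constructive variant is \wone-hard under Turing reductions,
parameterized by the number $m$ of candidates, for \emph{every} anonymous,
monotone, Condorcet-consistent rule. No such rule therefore admits a
polynomial-time algorithm unless $\fpt=\wone$. A corresponding \np-hardness
theorem is unlikely, since for the balanced cup the problem is solvable in
time $|I|^{O(\log m)}$. We also prove a dichotomy, for both variants, for
monotone polynomial-time rules that depend only on the order of the majority
margins and treat ties in one of two standard ways. The problem is in \p{} if
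a bounded number of opponents always accounts for the success of a bribery,
and is \wone-hard otherwise. For these rules this confirms the explanation
that Kaczmarczyk and Faliszewski suggested for the difference between Maximin
and Copeland.
\end{abstract}

\section{Introduction}

We ask which properties of an election rule determine the complexity of shift
bribery. In \csb{}~\cite{EFS}, a campaign manager with a limited budget pays
voters to rank a candidate $p$ higher, and wants $p$ to win. In \dsb{}, defined
by Kaczmarczyk and Faliszewski~\cite{KF}, the manager pays voters to rank $p$
lower, and wants $p$ not to win. The least sufficient budgets measure how far a
loser is from victory and how safe a winner is.

The known results for Condorcet-consistent rules are asymmetric. The
constructive problem is \np-hard for both Maximin and Copeland~\cite{EFS}. The
destructive one is \np-hard for Copeland and in \p{} for Maximin~\cite{KF}.
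This raises two questions.

The first is whether some Condorcet rule does for the constructive problem what
Maximin does for the destructive one. Under such a rule one could efficiently
compute every loser's distance from victory. Reductions for individual rules
cannot exclude this. Nor does it suffice that making $p$ a Condorcet winner is
hard, because a rule may offer cheaper ways to win in elections that have no
Condorcet winner.

The second question is what separates Maximin from Copeland. Kaczmarczyk and
Faliszewski suggested that the reason lies in the number of opponents that an
algorithm has to follow: two for Maximin, and arbitrarily many for Copeland.

We answer both questions for elections in which voters have weights encoded in
unary. Large weights would make the questions uninteresting, since with binary
weights and prices bribery is \np-hard already for majority voting between two
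candidates~\cite{FHH}. Unary weights have no such effect, and the destructive
problem for Maximin remains in \p.

\subsection{Related Work}

Elkind et al.~\cite{EFS} introduced the constructive problem. Later work
studied its approximability~\cite{EF,FMS} and its parameterized
complexity~\cite{BCFNN}. For unweighted voters, Knop et al.~\cite{KKM} proved
fixed-parameter tractability in the number of candidates for many rules,
including Maximin and Copeland. Maushagen et al.~\cite{MNRS} proved hardness of
both variants for several iterative rules. The hardness results in these papers
concern specific rules.

For other bribery problems, there are dichotomy theorems for scoring
rules~\cite{FHH,HS}, and results for all weak-Condorcet-consistent rules on
single-peaked electorates~\cite{BBHH}. We know of no earlier lower bound for
shift bribery that follows from monotonicity and Condorcet consistency alone.

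Several of our tools come from elsewhere. Our intermediate problem is a variant
of unary bin packing, whose \wone-hardness is due to Jansen et al.~\cite{JKMS};
Bringmann et al.~\cite{BDW} recently gave a reduction with a better dependence
on the number of bins. Enforcing equality through sums and sums of squares goes
back to Behrend~\cite{Beh}. Ramsey's theorem was used to obtain order-invariant
behavior by Yao~\cite{Yao} and by Naor and Stockmeyer~\cite{NS}. The dynamic
program in Section~\ref{sec:ordinal} is a direct extension of those
in~\cite{KF,FMS}.

\subsection{Our Contribution}

All results are for anonymous rules and unary weights and, unless stated
otherwise, for the unique-winner model. Hardness is under Turing reductions,
with the number $m$ of candidates as the parameter.
\begin{enumerate}
\item \csb{} is \wone-hard for every monotone Condorcet-consistent rule
(Theorem~\ref{thm:main}). The rule need not be neutral or resolute, and it may
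use the full rankings and not just the pairwise comparisons.

\item For the balanced cup the problem is solvable in quasi-polynomial time
(Corollary~\ref{cor:cup}), so Theorem~\ref{thm:main} is unlikely to extend to
\np-hardness. Monotonicity matters too: for some Condorcet-consistent rule the
problem has polynomial-size circuits (Proposition~\ref{prop:nonmono}).

\item For monotone polynomial-time rules that depend only on the order of the
margins, and that treat ties in one of two standard ways, we classify both
variants (Theorem~\ref{thm:dichotomy}). The criterion is the number of
opponents needed to account for a successful bribery.
\end{enumerate}

The difficulty in Theorem~\ref{thm:main} is that the reduction cannot know how
the rule behaves when there is no Condorcet winner. We use Ramsey's theorem to
find elections on which the rule depends only on the majority tournament. A
counting argument then yields a candidate who has to gain on each of $\log m$
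opponents. We still do not know which combinations of gains suffice. We
therefore choose prices under which one successful combination is strictly
cheapest, and find it with the bribery algorithm itself. Reaching exactly this
combination is a packing problem.

Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:results} the
proofs, and Section~\ref{sec:conclusions} a summary and open problems.

\section{Preliminaries}\label{sec:prelim}

We write $[t]$ for $\{1,\dots,t\}$. Logarithms are binary.

\subsection{Elections and Election Rules}

An election $E$ consists of a candidate set $C=[m]$ and a multiset of votes,
each a strict ranking of $C$. A rule $\R$ maps every election, for every $m$,
to a subset of $C$. Since the votes form a multiset, all rules are anonymous.
We say that $p$ \emph{wins} if $\R(E)=\{p\}$.

The \emph{margin} $M(a,c)$ is the number of votes that rank $a$ above $c$ minus
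the number that rank $c$ above $a$. A Condorcet winner has a positive margin
over every other candidate. A rule is \emph{Condorcet-consistent} if a
Condorcet winner always wins. It is \emph{monotone} if a candidate who wins
still wins after being shifted forward in a vote.

Maximin selects the candidates whose smallest margin is largest. Copeland
selects those with the most pairwise victories, where a pairwise tie is worth a
fixed number in $[0,1]$. The \emph{balanced cup} (see, e.g.,~\cite{CSL}) places
the candidates on the leaves of a fixed binary tree of depth
$\lceil\log m\rceil$ and plays a knockout tournament. Each match is decided by
majority, and ties go to the smaller index. All three rules are monotone and
Condorcet-consistent, as are the Schulze~\cite{Sch} and Ranked
Pairs~\cite{Tid} rules.

\subsection{Shift Bribery}

An instance $I$ consists of a list of voters, a candidate $p$, and a budget.
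Each voter has a ranking, a positive integer weight, and a nondecreasing price
function $\rho$ with values in $\mathbb{N}\cup\{\infty\}$ and $\rho(0)=0$. A
voter of weight $w$ contributes $w$ identical votes to the election. Paying
$\rho(i)$ shifts $p$ by $i$ positions in all of them. \emph{Weights are encoded
in unary} and prices in binary. We write $W$ for the total weight.

In \csb{} the shifts go forward, and an election is \emph{successful} if $p$
wins. In \dsb{} they go backward, and an election is successful if $p$ does not
win. In both problems we ask if a successful election can be reached within the
budget. For a monotone rule, further shifts in the permitted direction preserve
success. A query with budget zero and positive prices tests whether a given
election is successful.

\subsection{Parameterized Complexity}

In \clique{} we ask if a graph with $n$ vertices has $q$ pairwise adjacent
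vertices. This problem is \wone-complete for the parameter $q$;
see~\cite{Cyg}. Throughout, $g$ denotes a computable function, not always the
same one. We call a bribery problem \emph{\wone-hard} if, with an oracle for
it, \clique{} can be decided in time $g(q)n^{O(1)}$ using queries with at most
$g(q)$ candidates. Such a problem is not in \p{} unless $\fpt=\wone$. We do not
use the Exponential Time Hypothesis, for whose counting version a refutation
has recently been announced~\cite{Ring}.

\section{Results}\label{sec:results}

We first isolate a configuration that makes either variant hard. We then find
it in every monotone Condorcet rule and, after that, use it to prove the
dichotomy.

\subsection{A Sufficient Condition for Hardness}

In \pack{} we have bins $0,\dots,k$ with nonnegative integer targets
$b_0,\dots,b_k$, and items with positive integer weights of total
$D=b_0+\dots+b_k$. Each item has a set of allowed bins. We ask if the items can
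be placed in allowed bins so that each bin $j$ receives weight exactly $b_j$.

\begin{lemma}\label{lem:pack}
An instance of \clique{} can be transformed in time $g(q)n^{O(1)}$ into an
equivalent instance of \pack{} with $k=2q$ and $D\le g(q)n^{O(1)}$.
\end{lemma}

\begin{proof}
Let the vertex set be $[n]$, and put $\chi(u)=u+(qn+1)u^2$. Suppose that
$\chi(u_1)+\dots+\chi(u_q)=q\chi(u)$. Reducing modulo $qn+1$ gives
$\sum_i u_i=qu$, and hence $\sum_i u_i^2=qu^2$. Thus $\sum_i(u_i-u)^2=0$, and
all the $u_i$ equal $u$.

The bins are $0$, $L_1,\dots,L_q$, and $R_1,\dots,R_q$. Each item has two
allowed bins, a \emph{home} and an \emph{alternative}. It is \emph{moved} if it
is placed in the alternative. Let $\beta=1+q\max\{(q+1)^q,\chi(n)\}$. We create
an \emph{edge item} $(i,j,u,v)$ for all $i,j\in[q]$ and $u,v\in[n]$ such that
either $i=j$ and $u=v$, or $i\ne j$ and $u,v$ are adjacent. Its home is $L_i$
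and its alternative is $R_j$. The digits of its weight in base $\beta$, most
significant first, are
\[
  1,\quad (q+1)^j,\quad \chi(u),\quad \chi(v).
\]
Adding at most $q$ such weights produces no carries.

Let $Z$ be $2\beta^4$ plus the total weight of the edge items. Consider the
integers $0\le X<\beta^4$, written with four digits. Call $X$ \emph{left-good}
if its first three digits are $q$, $\sum_{j\in[q]}(q+1)^j$, and $q\chi(u)$ for
some vertex $u$. Call it \emph{right-good} if its last digit is $q\chi(v)$ for
some vertex $v$. For each $i$ and each left-good $X$ we create a \emph{filler}
of weight $Z-X$ with home $L_i$ and alternative $0$. For each $j$ and each
right-good $X$ we create a filler of weight $Z-X$ with home $0$ and alternative
$R_j$. The targets require that weight exactly $Z$ leaves each $L_i$ and enters
each $R_j$. Bin $0$ takes the remaining weight.

Every filler weighs more than $Z/2$, and all edge items together weigh less
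than $Z$. So a solution moves exactly one filler out of each $L_i$ and exactly
one into each $R_j$. Hence the instance is solvable if and only if edge items
can be moved so that their weight leaving each $L_i$ is left-good and their
weight entering each $R_j$ is right-good.

If $u_1,\dots,u_q$ form a clique, moving the items $(i,j,u_i,u_j)$ achieves
this. Conversely, take any choice that achieves it. By the first digit, exactly
$q$ edge items leave $L_i$. By the second, there is one for each $j$. By the
third, they share their vertex $u$, which we call $u_i$. So $q$ edge items
enter $R_j$ and, by the last digit, they share their vertex $v$, which we call
$v_j$. The items with $i=j$ give $u_i=v_i$, and the others show that
$u_1,\dots,u_q$ are pairwise adjacent.
\end{proof}

Fix a monotone rule and one of the two variants of shift bribery.

\begin{definition}
A \emph{ladder} of length $k$ and scale $D$ consists of an election $E$, a
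candidate $p$, rankings $v_0,\dots,v_k$, and integers $d_1,\dots,d_k\ge D$ that
satisfy (L0)--(L2) below.
\begin{itemize}
\item[(L0)] For each $j\in[k]$, ranking $v_j$ arises from $v_{j-1}$ by a
nonzero shift of $p$ in the permitted direction, and $E$ contains at least
$(k+2)d_j$ copies of $v_{j-1}$.
\end{itemize}
Let $Q=\prod_{j\in[k]}\{0,\dots,(k+1)d_j\}$. For $\xi\in Q$, let $E(\xi)$ arise
from $E$ by replacing $\xi_j$ copies of $v_{j-1}$ with $v_j$, for every $j$.
\begin{itemize}
\item[(L1)] The election $E(d_1,\dots,d_k)$ is successful.
\item[(L2)] If $\xi\in Q$ and $E(\xi)$ is successful, then $\xi_j\ge D$ for all
$j$.
\end{itemize}
\end{definition}

In other words, some progress is needed on every rung, even if the progress on
all other rungs is $k+1$ times an amount that suffices.

\begin{lemma}\label{lem:ladder}
Suppose we are given an instance of \pack{} with bins $0,\dots,k$ and total
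weight $D$, and a ladder of length $k$ and scale $D$. Then the instance can be
decided in polynomial time using shift bribery queries on the candidate set of
the ladder.
\end{lemma}

\begin{proof}
\emph{Isolating a successful point.} Let $H=1+(k+1)\max_j d_j$ and
$\Pi=\prod_j d_j$, and set $\gamma_j=H^k\Pi/d_j+H^{j-1}$. For $\xi\in Q$,
\[
  \gamma\cdot\xi
  =H^k\sum_j\frac{\Pi}{d_j}\,\xi_j+\sum_j H^{j-1}\xi_j .
\]
The first sum is an integer. The second is smaller than $H^k$ and determines
$\xi$. So among the points of $Q$ with $E(\xi)$ successful there is a unique
point $z$ that minimizes $\gamma\cdot\xi$, and it also minimizes
$\sum_j\xi_j/d_j$. By (L1) we have $\sum_j z_j/d_j\le k$. With (L2) this gives
$D\le z_j\le kd_j$ for all $j$. Thus $Q$ contains every integer point within
distance $D$ of $z$ in the maximum norm.

\emph{Finding it.} View $E$ as a list of voters of weight one. For each $j$,
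choose $(k+1)d_j$ voters with ranking $v_{j-1}$, and charge them $\gamma_j$ for
any nonzero shift that does not go beyond $v_j$. All other nonzero shifts cost
$\infty$. By monotonicity we may assume that each bribed voter goes all the way
to $v_j$. The least cost of success is therefore $\gamma\cdot z$. We find it by
binary search and read off $z$ from its residue modulo $H^k$.

\emph{Encoding the packing.} Let $s_j=b_j+\dots+b_k$ for $j\in[k]$. The
election $E(z-s)$ has at least $2d_1\ge D$ copies of $v_0$. We group $D$ of
them into one voter per item, with the weight of that item. The remaining
voters cannot be bribed. For an item $i$ of weight $w_i$, let $\nu_i(j)$ be $0$
if bin $j$ is allowed and $1$ otherwise. Changing this voter's ranking to $v_j$
costs
\[
  w_i(\gamma_1+\dots+\gamma_j)+\nu_i(j)-\nu_i(0).
\]
This is zero for $j=0$ and nondecreasing in $j$. A shift that ends strictly
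between $v_{j-1}$ and $v_j$ costs as much as $v_j$, and shifts beyond $v_k$
cost $\infty$. The budget is $\gamma\cdot s-\sum_i\nu_i(0)$. (If it is
negative, we answer no.)

By monotonicity it suffices to consider briberies that give each item $i$ a
ranking $v_{j(i)}$. We read this as placing $i$ in bin $j(i)$. Let $t_j$ be the
total weight in bins $j,\dots,k$. Since $0\le s_j,t_j\le D$, the point $z-s+t$
lies in $Q$, and the resulting election is $E(z-s+t)$. The cost minus the
budget equals
\[
  \gamma\cdot(t-s)+\sum_i\nu_i(j(i)).
\]
If the election is successful, then the choice of $z$ gives
$\gamma\cdot(t-s)\ge0$, with equality only for $t=s$. If $t=s$, the election is
$E(z)$, which is successful. So the bribery is successful and affordable
exactly when $t=s$ and every item is in an allowed bin. Finally, $t=s$ holds
exactly when all bins meet their targets.
\end{proof}

\subsection{All Monotone Condorcet Rules}

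We use Ramsey's theorem in the following form~\cite{GRS}. For all $r$, $h$, and
$c$ there is a computable number $L$ such that, for any coloring of the
$r$-subsets of an $L$-set with $c$ colors, some $h$-subset has all its
$r$-subsets colored alike.

\begin{theorem}\label{thm:main}
For every monotone Condorcet-consistent rule, \csb{} with unary weights is
\wone-hard for the number of candidates. More precisely, \clique{} can be
decided in time $g(q)n^{O(1)}$ using queries with $4^q$ candidates.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:pack} and~\ref{lem:ladder}, it suffices to construct a
ladder of any given length $k$ and scale $D$, on $m=2^k$ candidates, in time
$g(k)D^{O(1)}$. We may use the oracle to find out who wins a given election.

\medskip\noindent\emph{Step 1: A family of elections.}
Let $\ell=\binom m2$, and order the unordered pairs of candidates as
$e_1<\dots<e_\ell$. For a candidate $a$, let $u_a$ be the ranking in which $a$
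is last and in which, going upward from $a$, we meet the other candidates $c$
in decreasing order of the pairs $\{a,c\}$. Let $B=k+3$, let $L$ be a number
that we fix in Step~2, and put $Y=DB^{L+1}$.

A \emph{table} $y$ assigns an integer $y(a,c)\in\{0,\dots,Y\}$ to each ordered
pair of distinct candidates, so that $y(a,c)\ge y(a,c')$ whenever
$\{a,c\}>\{a,c'\}$. It defines an election $G(y)$ as follows. For each
candidate $a$ we take $Y$ copies of $u_a$ and $Y$ copies of its reverse. In the
$t$-th copy of $u_a$ we shift $a$ past exactly those $c$ for which
$y(a,c)\ge t$. The condition on tables makes this possible. Then
\begin{equation}\label{eq:margin}
  M(a,c)=2y(a,c)-2y(c,a).
\end{equation}
Passing to a table with larger entries $y(a,\cdot)$, and with the same other
entries, only shifts $a$ forward. So it preserves a victory of $a$.

\medskip\noindent\emph{Step 2: Making the outcome depend on a tournament.}
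Consider a $2\ell$-subset $h_1<\dots<h_{2\ell}$ of $\{DB^t:t\in[L]\}$ and a
tournament $T$ on $C$. They define a table: if $e_i=\{a,c\}$ and $a$ beats $c$
in $T$, we set $y(a,c)=h_{2i}$ and $y(c,a)=h_{2i-1}$. Color the subset with the
function that maps each $T$ to the candidate who wins $G(y)$, or to $\bot$ if
nobody wins.

The number of colors is bounded in terms of $m$ alone. Hence, for an $L$ that
depends only on $k$, Ramsey's theorem gives $5\ell$ numbers all of whose
$2\ell$-subsets have the same color $F$. Exhaustive search finds them with
$g(k)$ queries. We give the five smallest to $e_1$, the next five to $e_2$, and
so on. The numbers given to a pair $e$ are $\alpha_1(e)<\dots<\alpha_5(e)$. Any
two of the $5\ell$ numbers differ by a factor of at least $B$.

\medskip\noindent\emph{Step 3: A candidate who needs $k$ victories.}
For uniformly random $T$ and $p$, the probability that $F(T)=p$ is at most
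$1/m$. So we can fix $p$ and a tournament $T'$ on $C\setminus\{p\}$ for which
the family
\[
  \calW=\{S\subseteq C\setminus\{p\}: F(T_S)=p\}
\]
has at most $2^{m-1}/m$ members. Here $T_S$ extends $T'$ by letting $p$ beat
exactly the members of $S$.

Write $\alpha_i(c)$ for $\alpha_i(\{p,c\})$. We now fix all entries other than
$y(p,\cdot)$. We set $y(c,p)=\alpha_3(c)$ and, if $a$ beats $c$ in $T'$, we set
$y(a,c)=\alpha_4(\{a,c\})$ and $y(c,a)=\alpha_2(\{a,c\})$. Step~2 gives the
following property.
\begin{itemize}
\item[($*$)] If each $y(p,c)$ is one of $\alpha_1(c)$, $\alpha_2(c)$,
$\alpha_4(c)$, $\alpha_5(c)$, then $p$ wins $G(y)$ if and only if
$\{c:y(p,c)\ge\alpha_4(c)\}\in\calW$.
\end{itemize}
By ($*$) and monotonicity, $\calW$ is closed under taking supersets.
By~\eqref{eq:margin} and Condorcet consistency, it contains $C\setminus\{p\}$.
Let $J$ be an inclusion-minimal member of $\calW$. Counting its supersets gives
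$2^{m-1-|J|}\le 2^{m-1}/m$, so $|J|\ge k$.

\medskip\noindent\emph{Step 4: The ladder.}
Let $c_1,\dots,c_k$ be the first $k$ members of $J$ that we meet going upward
from $p$ in $u_p$. Let $v_0=u_p$, and let $v_j$ be $u_p$ with $p$ placed
directly above $c_j$. Let $S_j$ be the set of candidates that $p$ passes
between $v_{j-1}$ and $v_j$. Thus $S_j\cap J=\{c_j\}$, and every other
$c\in S_j$ has $\{p,c\}>\{p,c_j\}$. We set $d_j=\alpha_4(c_j)$ and take
$E=G(y)$, where
\[
  y(p,c)=
  \begin{cases}
    \alpha_4(c)&\text{if } c\in J\setminus\{c_1,\dots,c_k\},\\
    \alpha_1(c)&\text{otherwise.}
  \end{cases}
\]

To check (L0), let $c$ be the first member of $S_j$ that $p$ passes. Among the
shifted copies of $u_p$, the number equal to $v_{j-1}$ is
$\alpha_1(c_{j-1})-\alpha_1(c)$ if $j>1$, and $Y-\alpha_1(c)$ if $j=1$. In both
cases it is at least $(B-1)\alpha_5(c)\ge(k+2)d_j$.

For $\xi\in Q$ we have $E(\xi)=G(y_\xi)$, where
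$y_\xi(p,c)=\alpha_1(c)+\xi_j$ for $c\in S_j$ and the other entries are as in
$y$. If $\xi=(d_1,\dots,d_k)$, then $y_\xi(p,c)\ge\alpha_4(c)$ on $J$ and
$y_\xi(p,c)\ge\alpha_1(c)$ elsewhere. By ($*$) and monotonicity $p$ wins, which
proves (L1).

For (L2), take any $\xi\in Q$. For each $i\in[k]$ we have
\[
  y_\xi(p,c_i)\le(k+2)\alpha_4(c_i)\le\alpha_5(c_i).
\]
For $c\in S_i\setminus\{c_i\}$ we have $\xi_i\le\alpha_5(c_i)\le\alpha_1(c)$,
and so $y_\xi(p,c)\le2\alpha_1(c)\le\alpha_2(c)$. Now suppose that $\xi_j<D$
for some $j$. Then also $y_\xi(p,c_j)\le\alpha_2(c_j)$. Altogether,
$y_\xi(p,c)$ is at most $\alpha_5(c)$ on $J\setminus\{c_j\}$ and at most
$\alpha_2(c)$ elsewhere. Since $J\setminus\{c_j\}\notin\calW$, property ($*$)
and monotonicity show that $p$ does not win. This proves (L2).

The election $E$ has $2mY\le g(k)D$ votes, as required.
\end{proof}

In particular, an algorithm with running time $f(m)|I|^{o(\log m)}$ for any one
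of these rules would solve \clique{} in time $f'(q)n^{o(q)}$, for some function
$f'$.

\begin{remark}[Several winners]
The uniqueness of the winner matters only for the count in Step~3. There it is
applied to elections whose margins, over the unordered pairs, are nonzero and
have distinct absolute values. Suppose that at most $m^{1-\varepsilon}$
candidates are selected in such elections, for a fixed $\varepsilon>0$ and all
large $m$. Letting $F(T)$ be the selected set, we get
$|J|\ge\varepsilon\log m$. So making $p$ one of the selected candidates is
\wone-hard, provided that Condorcet winners are selected and that shifting a
selected candidate forward keeps that candidate selected. This covers all
committee rules of fixed committee size that have these two properties.
\end{remark}

\begin{remark}[Small prices]
With a randomized reduction, the prices can be unary too. In our ladder each
$d_j/D$ is an integer of size at most $g(k)$. In Lemma~\ref{lem:ladder}, put
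$\Pi'=\prod_j(d_j/D)$ and $\gamma_j=3k^2H^2\Pi'D/d_j+r_j$, with independent
uniform $r_j\in[3kH]$. Every cheapest successful point still minimizes
$\sum_j\xi_j/d_j$. We argue as in the isolation lemma~\cite{MVV}. With the
other $r_i$ fixed, the least cost is a concave function of $r_j$ with at most
$H$ slopes. So fewer than $H$ values of $r_j$ admit two cheapest points that
differ in coordinate $j$. Hence $z$ is unique with probability at least $2/3$.
To find $z_j$, multiply $\gamma$ by $H$ and add one to coordinate $j$. The least
cost becomes $H\gamma\cdot z+z_j$.
\end{remark}

\subsection{Ordinal Rules}\label{sec:ordinal}

Two real skew-symmetric matrices $M$ and $M'$ are \emph{similar} if, for all
$a,b,c,d$, we have $M(a,b)\le M(c,d)$ exactly when $M'(a,b)\le M'(c,d)$. A rule
is \emph{ordinal} if it gives the same result on elections with similar margin
matrices. This property is also called ordinal margin invariance~\cite{Hol}.
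All five rules named in Section~\ref{sec:prelim} are ordinal. (For Ranked Pairs
we break ties by a fixed order of the pairs.)

Every skew-symmetric matrix of even integers is the margin matrix of an
election, which can be built in time polynomial in $m$ and the largest
entry~\cite{McG,Deb}. Every real skew-symmetric matrix is similar to such a
matrix, so an ordinal rule extends to real matrices.

Fix a monotone ordinal rule, a variant, a candidate $p$, and the matrix $A$ of
margins among the other candidates. We describe the remaining margins by a
vector $x$, where $x_c=M(p,c)$ in the constructive variant and $x_c=M(c,p)$ in
the destructive one. In both cases, passing $c$ in one vote increases $x_c$ by
two. Let $U$ be the set of real vectors that give success.

The set $U$ is upward closed. Indeed, after applying one odd increasing map to
all numbers involved, it suffices to consider even integers and an increase of
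one coordinate $x_c$ by two. We add to the election a vote in which $p$ and $c$
are adjacent, together with its reverse. This changes no margin. Then we let
$p$ pass $c$ in one of these two votes.

\begin{definition}
Let $x\le y$ and $J=\{c:x_c<y_c\}$. The pair $(x,y)$ is \emph{critical} if
$y\in U$ and, for each $c\in J$, resetting $y_c$ to $x_c$ gives a vector
outside $U$. Its \emph{size} is $|J|$. The \emph{witness number} $\kappa(m)$ is
the largest size of a critical pair, over all $p$ and $A$ for $m$ candidates.
We write $\kappa^+$ for the constructive variant and $\kappa^-$ for the
destructive one.
\end{definition}

So the success of any bribery is due to its effect on at most $\kappa(m)$
opponents. For Maximin, $\kappa^-\le2$: it suffices to keep the effect on a
rival whose score reaches that of $p$, and on an opponent who determines the
score of $p$. This is the observation behind the algorithm of~\cite{KF}.

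We call an ordinal rule \emph{regular} if it treats ties in one of the
following two ways.
\begin{itemize}
\item[(a)] For every $p$, the set of matrices at which $p$ wins is open. That
is, a unique winner wins however the ties between margins are broken.
\item[(b)] For each $m$ there is a skew-symmetric matrix $P$, whose entries
above the diagonal have distinct nonzero absolute values, such that
$\R(M)=\R(M+\varepsilon P)$ for every $M$ and all sufficiently small
$\varepsilon>0$. That is, ties are broken by a fixed priority.
\end{itemize}
Maximin satisfies (a), and the balanced cup satisfies (b).

\begin{theorem}\label{thm:dichotomy}
Consider a monotone, regular, ordinal rule that is computable in polynomial
time, and either variant of shift bribery with unary weights. If the witness
number of this variant is bounded, the problem is in \p. Otherwise it is
\wone-hard for the number of candidates.
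\end{theorem}

The proof uses three lemmas. The first is the algorithm.

\begin{lemma}\label{lem:dp}
For a monotone ordinal rule computable in polynomial time, and given any
$k\ge\kappa(m)$, the problem can be solved in time $(m(W+1))^k|I|^{O(1)}$.
\end{lemma}

\begin{proof}
Let $x$ be the initial vector. For each set $J$ of at most $k$ opponents and
each $t\in\{0,\dots,W\}^J$, we compute the least cost of a bribery in which $p$
passes each $c\in J$ in votes of total weight exactly $t_c$. We do so by
dynamic programming over the voters, with $t$ as the state, trying all shifts
of the current voter. We accept if, for some affordable $t$, extended by zeros
outside $J$, we have $x+2t\in U$. This can be tested by realizing the doubled
matrix as an election.

If we accept, then the bribery found gives a vector that is at least $x+2t$, so
it is successful. Conversely, take the vector produced by an affordable
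successful bribery. Reset its coordinates to those of $x$, one at a time, for
as long as this is possible within $U$. We end with a critical pair $(x,y)$.
Its set $J$ and the vector $t=(y-x)/2$ lead to acceptance.
\end{proof}

Call a critical pair \emph{tie-free} if the numbers $|y_c|$, for $c\in J$, are
nonzero, distinct, and different from the absolute values of all entries of $A$
and $x$.

\begin{lemma}\label{lem:tiefree}
If a monotone regular ordinal rule has a critical pair, then it has a tie-free
critical pair of the same size on the same candidates.
\end{lemma}

\begin{proof}
Under (a), the set $U$ is open in the constructive variant. We lower the
coordinates of $y$ in $J$ by small generic amounts. Then $y$ stays in $U$, and
the reset vectors stay outside because $U$ is upward closed. In the destructive
variant the complement of $U$ is open, and we raise these coordinates instead.

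Under (b), we add the corresponding entries of $\varepsilon P$ to $A$, $x$, and
$y$. For small $\varepsilon$ the pair stays critical. Each forbidden equality
holds for only finitely many $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:ordladder}
For a monotone ordinal rule, a tie-free critical pair of size at least $2k$ on
$m$ candidates yields a ladder of length $k$ and any scale $D$, in time
$g(m)D^{O(1)}$.
\end{lemma}

\begin{proof}
Choose distinct numbers $\varepsilon_c>0$ that are smaller than all nonzero
absolute values in $A$, $x$, and $y$. Go through the coordinates with
$x_c<0<y_c$. If replacing $y_c$ by $-\varepsilon_c$ keeps $y$ in $U$, we do so.
Otherwise we replace $x_c$ by $-\varepsilon_c$. The pair stays tie-free and,
since $U$ is upward closed, critical. Now each $c\in J$ satisfies
\[
  \text{(I)}\quad |x_c|<y_c
  \qquad\text{or}\qquad
  \text{(II)}\quad x_c<y_c<0.
\]
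Choose $k$ coordinates of the same type and name them $1,\dots,k$. For all
other coordinates set $x_c=y_c$. The pair is still critical and tie-free.

Let $\sigma_1<\dots<\sigma_L$ be the nonzero absolute values in $A$, $x$, and
$y$, and let $B=4k+2$. We apply to all entries the odd increasing map $\varphi$
given by
\[
  \varphi(\sigma_i)=2DB^i\ \text{ for type (I)},\qquad
  \varphi(\sigma_i)=2D(B^L-B^{L-i})\ \text{ for type (II)},
\]
and keep the names $A$, $x$, $y$. For $j\in[k]$ put $d_j=D+(y_j-x_j)/2$ and
$y'_j=y_j+2kd_j$.

We claim that the interval $(y_j,y'_j]$ contains neither $0$ nor any number
$\pm\varphi(\sigma_i)$. For type (I) we have $d_j\le2y_j$, and so
$y'_j\le(4k+1)y_j<By_j$. For type (II), let $y_j=-\varphi(\sigma_i)$. Then
$y_j-x_j<2DB^{L-i}$, so $d_j\le2DB^{L-i}$. The next of the listed numbers
exceeds $y_j$ by $2D(B-1)B^{L-i}>2kd_j$. This proves the claim.

Thus replacing $y_j$ by $y'_j$ moves an absolute value that no other pair of
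candidates shares into an adjacent gap, in the same direction for all $j$. Any
set of such replacements preserves similarity. So, for each $j$, the vector
$y^{(j)}$ that has $x_j$ at $j$, has $y'_i$ at each $i\in[k]\setminus\{j\}$,
and agrees with $y$ elsewhere, lies outside $U$.

Let $v_0$ be a ranking in which $p$, moving in the permitted direction, first
passes $1,\dots,k$, in this order. Let $v_j$ be the ranking after $j$ such
steps. The election $E$ contains $(k+2)d_j$ copies of $v_{j-1}$ and equally
many of its reverse, for each $j$. Its further votes realize $A$ and the vector
obtained from $x$ by subtracting $2D$ from coordinates $1,\dots,k$. This gives
(L0).

In $E(\xi)$, coordinate $j$ equals $x_j-2D+2\xi_j$. For $\xi_j=d_j$ this is
$y_j$, which gives (L1). For $\xi\in Q$ it is at most $y'_j$, and for $\xi_j<D$
it is less than $x_j$. In the latter case the whole vector is at most
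$y^{(j)}$, which gives (L2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The first claim follows from Lemma~\ref{lem:dp}. Suppose that $\kappa$ is
unbounded, and let $q$ be the size of the clique we seek. By
Lemma~\ref{lem:tiefree} there is a tie-free critical pair of size at least
$4q$. By rescaling, we may assume that all its numbers are integers. We find
such a pair by enumeration, in time that depends only on $q$. Then we apply
Lemmas~\ref{lem:pack}, \ref{lem:ordladder}, and~\ref{lem:ladder} with $k=2q$.
\end{proof}

\begin{corollary}\label{cor:cup}
For the balanced cup and unary weights, \dsb{} is in \p{} and \csb{} can be
solved in time $|I|^{O(\log m)}$.
\end{corollary}

\begin{proof}
The opponents on the path of $p$ to the root are the winners of subtrees that
do not contain $p$, so $A$ determines them. Candidate $p$ wins exactly when it
defeats each of them. Hence $\kappa^+\le\lceil\log m\rceil$ and $\kappa^-\le1$,
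and Lemma~\ref{lem:dp} applies.
\end{proof}

So Theorem~\ref{thm:main} does not hold with \np-hardness in place of
\wone-hardness, unless all of \np{} can be solved in quasi-polynomial time.

Regularity served only to produce tie-free pairs. For concrete rules one can
write such pairs down directly.

\begin{corollary}\label{cor:rules}
\dsb{} with unary weights is \wone-hard for the number of candidates under the
Copeland, Schulze, and Ranked Pairs rules.
\end{corollary}

\begin{proof}
It suffices to give arbitrarily large tie-free critical pairs. Below, all
absolute values are perturbed slightly so that they become distinct.

For Copeland, let $m$ be even and let the opponents of $p$ form a regular
tournament. At $x$, candidate $p$ beats them all. At $y$, it loses to $m/2-1$
of them, and then $p$ and each of these opponents have score $m/2$. Resetting
any one coordinate makes $p$ the unique winner.

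For the other two rules, let the opponents be $c$ and a set $S$ of size at
least three. The margins within $S$ are $\pm4$, and the positive ones contain a
Hamiltonian cycle. Each member of $S$ beats $c$ by $4$, and $c$ beats $p$ by
$3$. Candidate $p$ beats each member of $S$, by $5$ at $x$ and by $1$ at $y$.
At $y$, the edge from $c$ to $p$ is stronger than all edges leaving $p$, so $p$
loses under both rules.

Now reset one coordinate $a\in S$. Then $p$ reaches everybody along edges
stronger than the only edge entering $p$, so $p$ wins under Schulze. Ranked
Pairs locks $p\to a$ and $a\to c$, rejects $c\to p$, and locks all other edges
leaving $p$. So $p$ wins there too.
\end{proof}

For many attacks on elections, the destructive variant reduces to the
constructive one by trying each rival~\cite{CSL}. That argument does not apply
to shift bribery, where the two variants allow different actions~\cite{KF}.
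Unless $\fpt=\wone$, its conclusion fails too.

\begin{example}
Let candidate $1$ win if $M(1,c)\ge0$ for some $c\ge3$, and let candidate $2$
win otherwise. This rule is monotone, ordinal, and regular. For $m\ge3$ it has
$\kappa^+=1$ and $\kappa^-=m-2$. So its constructive problem is in \p{} and its
destructive problem is \wone-hard.
\end{example}

\subsection{Nonmonotone Rules}

The last example also shows that monotonicity alone does not make the
constructive problem hard. Condorcet consistency alone does not either, at
least against nonuniform algorithms.

\begin{proposition}\label{prop:nonmono}
There is a Condorcet-consistent rule that always selects exactly one candidate
and for which \csb{} with unary weights has polynomial-size circuits.
\end{proposition}

\begin{proof}
Fix $m$ and $W$. The rule selects the Condorcet winner if there is one, and
otherwise a candidate $h(E)$, for a function $h$ chosen below. Given an
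instance, call an election \emph{eligible} if it can be reached within the
budget and no opponent of $p$ is its Condorcet winner. Candidate $p$ wins every
eligible election with $h(E)=p$.

A bribery is described by at most $Wm$ bits, and affordability is a linear
threshold function of these bits. There are $2^{O(W^2m^2)}$ such
functions~\cite{Mur}. So, over all instances, the pair formed by $p$ and the
set of eligible elections takes at most $2^s$ values, where $s$ is polynomial
in $m$ and $W$.

Let $K=2m(s+1)$. Encode elections as distinct elements of a prime field with at
least $m$ elements, using polynomially many bits. Let $h$ be a random
polynomial of degree less than $K$, with its value reduced modulo $m$. Its
values on any $K$ elections are independent, and each equals $p$ with
probability at least $1/(2m)$. They all differ from $p$ with probability at
most $e^{-s-1}<2^{-s}$. Hence we can fix $h$ so that every instance with at
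least $K$ eligible elections is a yes-instance. This $h$ has a description of
polynomial length, which the algorithm receives as advice.

Shifts of $p$ do not change the margins among its opponents. So at most one
opponent $c$ can be a Condorcet winner, and whether it is depends only on the
total weight of the votes in which $p$ passes $c$. (If there is no such
opponent, we take this weight to be zero.)

The algorithm processes the voters in order. It keeps the distinct multisets of
votes into which the processed voters can be turned, each with its least cost.
It discards those that cannot be completed to an eligible election, which a
knapsack computation detects. Kept multisets in which $p$ has passed $c$ with
the same weight share a cheapest completion, and this completion turns them
into distinct eligible elections. So if more than $(W+1)K$ multisets are ever
kept, we accept. Otherwise we obtain the list of all eligible elections and
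check whether $p$ wins one of them.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

With unary weights, the hardness of constructive shift bribery follows from
monotonicity and Condorcet consistency. Under the same two axioms the
destructive problem can be easy or hard. For monotone regular ordinal rules
computable in polynomial time, the witness number decides which.
Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{r|cc}
\toprule
Election rule & Constructive & Destructive\\
\midrule
any monotone Condorcet rule & \wone-h & depends on the rule\\
balanced cup & \wone-h, time $|I|^{O(\log m)}$ & \p\\
Maximin & \wone-h & \p\\
Copeland, Schulze, Ranked Pairs & \wone-h & \wone-h\\
\midrule
bounded witness number & \p & \p\\
unbounded witness number & \wone-h & \wone-h\\
\bottomrule
\end{tabular}
\caption{Shift bribery with unary weights. Hardness is for the number of
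candidates, under Turing reductions. The last two rows concern the rules of
Theorem~\ref{thm:dichotomy} and the witness number of the respective variant.
For unweighted voters, the destructive result for Maximin is due
to~\cite{KF}.}
\label{tab:results}
\end{table}

Two questions remain open. The first is whether some monotone Condorcet rule
has a polynomial-time constructive problem for unweighted voters. A negative
answer would need a different kind of lower bound, because without weights the
problem is fixed-parameter tractable in $m$ for common rules~\cite{KKM}. The
second is how to classify the destructive problem beyond ordinal rules. Ladders
still give hardness there. However, the algorithm for Borda in~\cite{KF} shows
that a rule can be tractable even though its outcome depends on many opponents
at once.

\end{document}
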